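# From One Item to Many: Computing Robust Screening Mechanisms under Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A seller offers $J$ items to one buyer and holds $N$ samples of his valuation vector. She wants a mechanism that withstands Wasserstein deviations of the joint distribution, in the sense of robust satisficing (RS) or robust optimization (RO). For one item, both problems have closed-form solutions. We determine what can be computed for an arbitrary number of items.

**Methodology/results:** We give a linear program whose size is polynomial in $J$ and $N$ for each fixed accuracy $\varepsilon$. It returns a menu that reaches a $1-\varepsilon$ fraction of any attainable target, with fragility at most $\varepsilon$ above the optimum over all mechanisms. It solves the RO problem to a corresponding accuracy. The menu has at most $(N+1)^{\lceil 1/\varepsilon^2\rceil}$ options, whatever the number of items. At inverse-polynomial accuracy, however, the problem is PSPACE-complete, and near-optimal menus can require exponentially many options. Without ambiguity, the same data lead to a small linear program and $N$ options.

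**Managerial implications:** A multi-product seller can obtain a certified, near-optimal robust menu from data without assuming independence or choosing a selling format in advance. Her tolerance for suboptimality governs how complicated the menu must be. Unless NP = PSPACE, there is no compact exact reformulation, even with integer variables.

## 1. Introduction

A seller who trusts her data faces an easy screening problem. If the valuation distribution is the empirical distribution of $N$ samples, a linear program finds the optimal menu for any number of items. That menu can be fragile: it holds buyers at indifference, so a small change in valuations can remove much of the revenue.

Robust optimization responds by maximizing worst-case revenue over a Wasserstein ball around the data. Robust satisficing fixes a revenue target and minimizes *fragility*, the worst shortfall per unit of Wasserstein distance. Ma et al. (2026) solve the RS problem for one item. They show that it leads to the same logarithmic lotteries as RO, and they name several items as a direction for further work.

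Their solution relies on the fact that a single-item mechanism is a random price. With several items, a mechanism is an arbitrary menu of lotteries. The adversary can also move samples anywhere in a $J$-dimensional cube, so discretizing valuations gives a program of size exponential in $J$. This paper asks whether the data-driven robust problem is nevertheless tractable.

The first contribution is a polynomial-time approximation scheme for any number of items and any discrete reference distribution. After a small discount, the guarantee of *any* mechanism can be certified by linear inequalities between pairs of options. We compress such a certificate into a menu indexed by short strings of samples. One system of linear constraints then approximates both RS and RO (Theorems 1 and 2).

The second contribution is the complexity of the problem. Computing the optimal guarantee to inverse-polynomial accuracy is PSPACE-complete, for one additive buyer and every fixed positive rational fragility (Theorem 3). The difficulty already arises in deciding whether the single-item mechanism, applied to the grand bundle, is nearly optimal. We relate that question to the existence of a martingale satisfying constraints set by the samples.

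The third contribution is an unconditional lower bound. Some reference distributions with $O(\nu)$ items and samples require $2^{\nu}/\mathrm{poly}(\nu)$ options for inverse-polynomial accuracy (Theorem 4). Robustness is often given as a reason for simple mechanisms. Under joint Wasserstein ambiguity, it can make the required menu exponentially larger.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 develops the approximation scheme, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendix.

## 2. Literature Review

Three lines of research bear on these results.

The first is robust screening. Li et al. (2019) and Chen et al. (2024) solve the single-item Wasserstein RO problem. Ma et al. (2026) treat its RS counterpart in the framework of Long et al. (2023). For several items, separate sales or bundling are robustly optimal under ambiguity described by marginals, supports, moments or the buyer's information (Carroll 2017, Koçyiğit et al. 2022, Che and Zhong 2022, Deb and Roesler 2024). These results do not cover a joint Wasserstein ball around arbitrary data. Our worst-case distributions extend the iso-revenue distributions along a ray used in the last two papers by letting the ray move randomly. Their analysis is in the spirit of the convex-order duality of Daskalakis et al. (2017).

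The second concerns tractable robust guarantees. The reformulations of Mohajerin Esfahani and Kuhn (2018) exploit convex structure in a given loss function. Here the payment function is itself the decision and may be discontinuous. The closest general guarantee we know comes from Hart and Nisan (2025), who sharpen a discounting argument attributed to Nisan by Balcan et al. (2008). Their inequality shows that discounting the Bayesian optimal menu secures a fraction $k/(k+1)$ of its revenue at fragility $k$. This does not approach the robust optimum at a fixed $k$.

Our Lemma 2 starts from that discounting calculation. Our certificates add to the payment a multiple of the gain from a deviation, an idea from informationally robust design (Bergemann et al. 2016, Du 2018, Brooks and Du 2024). The new steps are to assign one deviation to each sample and to compress the resulting infinite menu.

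The third concerns complexity. Bayesian screening with an explicitly listed distribution is a linear program (see Briest et al. 2015). For product distributions, whose supports are exponentially large, exact optimization is #P-hard (Daskalakis et al. 2014), and Lin et al. (2026) give an approximation scheme with linear-size menus. Our distributions are listed explicitly, so the hardness comes from robustness alone. The reduction starts from stochastic satisfiability (Papadimitriou 1985, Shamir 1992, Condon et al. 1997). The menu bound adapts the parity argument of Jeroslow (1975).

To our knowledge, neither an approximation scheme nor a complexity classification was previously available for this problem.

**Notation conventions:** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the $\ell_1$ norm, and $\mathbf 1$ for the all-ones vector. Inequalities, minima and positive parts of vectors are coordinatewise.

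## 3. Model Setup: Satisficing with Many Items

The buyer has a private valuation $v\in V=[0,1]^J$. Feasible allocations form a polytope $Q\subseteq[0,1]^J$ that contains $0$ and is given by linear inequalities. The cube describes an *additive* buyer. The simplex describes a unit-demand buyer, or one with arbitrary values for $J$ listed bundles.

An *option* $o=(q,p)\in Q\times\mathbb R$ gives utility $u_v(o)=v\cdot q-p$. A mechanism $M=(q,m)$ is a Borel map from $V$ to options that is incentive compatible (IC) and individually rational (IR):
$$U(v):=v\cdot q(v)-m(v)\ \ge\ \max\{0,\ v\cdot q(v')-m(v')\}\qquad\forall v,v'\in V.$$
Raising every payment by $-m(0)\ge0$ preserves these constraints. We therefore assume $m(0)=0$, which implies $0\le m(v)\le\|v\|$. A *menu* is a compact set of options with nonnegative prices that contains the null option $(0,0)$. With any Borel tie-breaking rule, it defines a mechanism.

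The reference distribution $P_0$ puts mass $\alpha_n$ on the sample $\hat v_n\in V$ for $n\in[N]$. For a distribution $P$ on $V$, let $d(P,P_0)$ be the type-1 Wasserstein distance with ground norm $\|\cdot\|$. Write $\mu_0=\sum_n\alpha_n\|\hat v_n\|$, and let $\Pi_0$ be the optimal Bayesian revenue under $P_0$.

**RO framework.** For a radius $r>0$, the optimal guarantee is
$$\Pi^*(r)=\sup_M\ \inf_{P:\,d(P,P_0)\le r}\mathbb E_P[m(\tilde v)].$$

**RS framework.** A mechanism *attains target $\tau$ with fragility $k\ge0$* if
$$\tau-\mathbb E_P[m(\tilde v)]\le k\,d(P,P_0)\qquad\text{for all }P.$$
Let $k^*(\tau)$ be the infimum of such $k$ over all mechanisms. The highest target that $M$ attains with fragility $k$ is its *fragility-adjusted revenue*,
$$\rho(M,k)=\inf_P\big\{\mathbb E_P[m(\tilde v)]+k\,d(P,P_0)\big\}.$$
We set $\rho^*(k)=\sup_M\rho(M,k)$. The following standard duality links the two frameworks.

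**Proposition 1 (Payment Floors).** *For every mechanism, $\rho(M,k)=\sum_n\alpha_nt_n$, where $t_n=\inf_{v\in V}\{m(v)+k\|v-\hat v_n\|\}$. Its worst-case revenue at radius $r>0$ equals $\max_{k\ge0}\{\rho(M,k)-kr\}$.*

The seller thus chooses a floor $t_n$ for each sample and must collect at least $t_n-k\|v-\hat v_n\|$ from every type $v$.

## 4. Near-Optimal Robust Satisficing Mechanisms

### 4.1. A Linear Certificate of Robustness

Payment floors are awkward constraints because the buyer's choice depends on the whole menu. We replace them with constraints on pairs of options.

Fix $\varepsilon\in(0,1)$ and let $\lambda=(1-\varepsilon)/\varepsilon$. Call $o'$ an *$(n,t,k)$-successor* of $o=(q,p)$ if
$$p+\lambda\,[u_v(o')-u_v(o)]\ \ge\ t-k\|v-\hat v_n\|\qquad\forall v\in V.\tag{1}$$
Any type who would pay too little at $o$ then strictly prefers $o'$. Condition (1) is jointly linear in $(o,o',t,k)$.

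**Lemma 1 (Certificate).** *Suppose that, for each $n$, every option of a menu has an $(n,t_n,k)$-successor in the menu. Then the menu attains target $\sum_n\alpha_nt_n$ with fragility $k$ under any tie-breaking rule.*

Up to a discount, every guarantee has such a certificate.

**Lemma 2 (Existence of Successors).** *Let $M$ have floors $t_n$ at fragility $k$. Let $\mathcal O$ be the closed convex hull of the null option and the options $(q(v),(1-\varepsilon)m(v))$, $v\in V$. For each $n$, every $o\in\mathcal O$ has an $(n,(1-\varepsilon)t_n,(1-\varepsilon)k)$-successor in $\mathcal O$.*

### 4.2. Finite Menus and the Approximation Scheme

Taking successors repeatedly generates an infinite tree. To make it finite, we average $D$ chains of successors of different ages. At each step, the oldest chain is restarted at the option that the current sample likes best. This costs no revenue at the sample and adds only $\lambda/D$ to the fragility. The average then depends only on the last $D$ steps.

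Accordingly, index options by words $h$ of length at most $D$ over the alphabet $[N]$. Let $h\oplus n$ be the word obtained by appending $n$ and keeping at most the last $D$ letters. Consider the constraints
$$
\begin{aligned}
&p_h-\lambda(p_{h\oplus n}-p_h)+\textstyle\sum_js_{hnj}\ge t_n &&\forall h,n,\\
&s_{hnj}\le\lambda x\,(q_{h\oplus n,j}-q_{h,j})+k\,|x-\hat v_{nj}| &&\forall h,n,j,\ \ x\in\{0,\hat v_{nj},1\},\\
&q_h\in Q,\quad p_h\ge0,\quad (q_\emptyset,p_\emptyset)=(0,0),\quad k\ge0,
\end{aligned}\tag{LP}
$$
in the variables $q,p,s,t,k$.

**Theorem 1 (Dimension-Free Menus).** *Every feasible solution of (LP) defines a menu with at most $(N+1)^D$ options that attains target $\sum_n\alpha_nt_n$ with fragility $k$. Conversely, if some mechanism attains target $\tau$ with fragility $k_0$, then (LP) has a feasible solution with*
$$\sum_n\alpha_nt_n\ge(1-\varepsilon)\tau,\qquad k=(1-\varepsilon)\Big(k_0+\frac1{\varepsilon D}\Big).$$

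Neither bound depends on the number of items, the range of the sample values or the weights. Different objectives now give the following algorithms.

**Theorem 2 (Approximation Scheme).** *Let the data and $\varepsilon$ be rational, and let $D=\lceil\varepsilon^{-2}\rceil$. In time polynomial in the input length and $(N+1)^D$, one can compute a menu with any one of the following properties.*

1. *Given an attainable target $\tau$, it attains $(1-\varepsilon)\tau$ with fragility at most $k^*(\tau)+\varepsilon$.*
2. *Given $0<\tau\le(1-\kappa)\Pi_0$ with $\kappa\ge2\varepsilon$, it attains $\tau$ itself with fragility at most $k^*(\tau)+5\varepsilon/\kappa^2$.*
3. *Given $r>0$, its worst-case revenue at radius $r$ is at least $(1-\varepsilon)\Pi^*(r)-\varepsilon r$.*

*Given $k>0$, taking $D=\lceil1/(k\varepsilon^2)\rceil$ instead yields a menu with $\rho(M,k)\ge(1-\varepsilon)\rho^*(k)$.*

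**Example 1 (Gain over Discounting).** Take one item, one sample at $1$, and $k=1$. Discounting the Bayesian optimum gives the posted price $1/2$ and attains target $1/2$. The optimum is $1-1/e\approx0.632$ (Ma et al. 2026, Theorem 1). Theorem 2 closes gaps of this kind to any fixed accuracy, for every sample set and number of items.

## 5. Limits of Tractability: Robust vs Bayesian Screening

In this section the buyer is additive and $k>0$ is fixed. Put $\pi=e^{-1/k}$ and $Y=1/\pi$.

### 5.1. Optimality of Pure Bundling

The *logarithmic bundling mechanism* sells the grand bundle at a random price with density $k/p$ on $[\pi,1]$. It has the form found by Ma et al. (2026). Its payment $k(\min\{\|v\|,1\}-\pi)^+$ is $k$-Lipschitz. If all sample norms lie in $[\pi,1]$, its fragility-adjusted revenue is therefore
$$\rho_B=k(\mu_0-\pi)=\pi+kr_0,\qquad\text{where } r_0:=\mu_0-\pi(1+1/k).$$
We construct reference distributions for which its optimality encodes a sequential game.

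**Tests and paths.** A *test* is a list of four vectors in $\{-1,0,1\}^b$ with nonnegative coordinate sums. Repetitions are allowed. Given tests $A_1,\dots,A_L$, the *violation* of test $l$ at $z\in\mathbb R^b$ is
$$c_l(z)=\min_{a\in A_l}\|(z-a)^+\|.$$
A *path* is a finitely supported random sequence $Z_0=0,Z_1,\dots,Z_L$ in $\mathbb R^b$. It is *admissible* if $\mathbb E Z_L=0$ and, for each $l\ge1$, $Z_l$ lies in $\{-1,0,1\}^b$, has coordinate sum zero, and satisfies $c_l(Z_l)=0$.

**The reference distribution.** Let $A_0$ consist of four copies of $0$. Define
$$g=\frac{Y-1}{L+2},\quad\delta=\frac g{16Y},\quad\Delta=\frac1{6L},\quad\sigma=\frac\Delta{8L},\quad C=\frac{2bY}\delta,\quad\zeta=\frac{\sigma^2}{C^3}.$$
Set $y_l=Y-(l+1)g$, so that $Y=y_{-1}>y_0>\dots>y_{L+1}=1$. The items are $0,1,\dots,b$, with unit vectors $\mathbf e_j$. Put
$$\theta(z)=\big(1-b\zeta,\ \zeta(1+\delta z_1),\dots,\zeta(1+\delta z_b)\big),\qquad\theta^j=(1-b\zeta)\mathbf e_0+b\zeta\,\mathbf e_j .$$
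The samples form $L+2$ layers.

- Layer $l\in\{0,\dots,L\}$ has mass $\pi g/4$ at $\theta(a)/y_l$ for each entry $a$ of $A_l$.
- Layer $L+1$ has mass $\pi(1+g)/b$ at $\theta^j$ for each $j\in[b]$.

The masses sum to one. Norms in layer $l$ lie in $[1/y_l,1]$, so $\mu_0\ge\pi(1+\int_1^Ydy/y)$ and $r_0\ge0$.

To hold the seller to $\rho_B$, the adversary moves the samples down until the bundle value has an iso-revenue distribution. Each layer supplies one segment of that distribution, and its samples restrict how value can be divided among the items there. The next two results show that martingale changes in this division give the seller nothing to exploit, while unavoidable violations do.

**Proposition 2 (Martingale Iso-Revenue Distributions).** *For every admissible path there is a distribution $P$ with $d(P,P_0)\le r_0$ such that every mechanism satisfies*
$$\mathbb E_P[m(\tilde v)]\le\pi+\pi\sum_{l=0}^{L-1}\mathbb E\big[G_l(Z_l)-G_l(Z_{l+1})\big],\qquad G_l(z):=y_l\,U(\theta(z)/y_l).\tag{2}$$
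*If the path is a martingale, then $\mathbb E_P[m(\tilde v)]\le\pi$ and $\rho^*(k)=\rho_B$.*

**Proposition 3 (Improving on Bundling).** *Suppose every martingale path satisfies $\mathbb E\sum_{l=1}^Lc_l(Z_l)\ge\Delta$. Then some mechanism has $\rho(M,k)\ge\rho_B+\gamma$, where $\gamma=(2bL)^{-K}$ and the positive integer $K$ depends only on $k$.*

### 5.2. Computational and Menu Complexity

A *stochastic formula* is a Boolean formula in conjunctive normal form, with at most three literals per clause, whose variables are set in order. Each variable is either *random* (a fair coin) or *chosen* by a player who sees the earlier values. The formula's *value* is the largest probability with which the player can satisfy it.

It is PSPACE-hard to distinguish value $1$ from value at most $1/2$. Indeed, every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error $1/2$ (Shamir 1992). The Cook–Levin encoding of the verifier's final check turns such a proof into a stochastic formula; see also Condon et al. (1997).

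**Lemma 3 (Encoding a Formula).** *From a stochastic formula one can construct, in polynomial time, tests with $b$ and $L$ linear in its number of variables and clauses. If the value is $1$, there is an admissible martingale path. If the value is at most $1/2$, the hypothesis of Proposition 3 holds.*

**Theorem 3 (PSPACE-Completeness).** *Fix a rational $k>0$. The input consists of equally weighted rational samples, a rational $\tau$, and an integer $1/\varepsilon$ written in unary. Distinguishing $\rho^*(k)\ge\tau+\varepsilon$ from $\rho^*(k)\le\tau$ is PSPACE-complete. Approximating $k^*(\tau)$, or $\Pi^*(r)$ for a given $r$, to within $\varepsilon$ is PSPACE-hard.*

Hence no algorithm is polynomial in the input length and $1/\varepsilon$ unless P = PSPACE. Since mixed-integer linear feasibility is in NP, no equally accurate mixed-integer linear reformulation can be built in polynomial time unless NP = PSPACE. The last result needs no complexity assumption.

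**Theorem 4 (Exponential Menus).** *For every $k>0$ there is a constant $K'$ with the following property. For each $\nu\ge2$, there is a reference distribution with $O(\nu)$ items and $O(\nu)$ samples for which every mechanism with $\rho(M,k)\ge\rho^*(k)-\nu^{-K'}$ uses at least $\nu^{-K'}2^\nu$ distinct options.*

In these instances $\rho^*(k)\le1$, so the bound also applies to relative error. The menu size in Theorem 2 must therefore be exponential in some power of $1/\varepsilon$.

## 6. Concluding Remarks

Data-driven Wasserstein screening can be solved to any fixed accuracy by linear programming, for any number of items and under either robustness criterion. High accuracy is much harder. A Bayesian problem solved by $N$ options can have a robust counterpart that needs exponentially many, and finding the robust value is PSPACE-complete.

The program (LP) is large when $\varepsilon$ is small, although every feasible solution at every depth carries a valid guarantee. We have not determined the optimal power of $1/\varepsilon$ in the exponent, or whether the degree in $N$ must grow with the accuracy. The case of several buyers is not covered here.

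## References

Balcan MF, Blum A, Hartline JD, Mansour Y (2008) Reducing mechanism design to algorithm design via machine learning. *J. Comput. System Sci.* 74.

Bergemann D, Brooks B, Morris S (2016) Informationally robust optimal auction design. Cowles Foundation Discussion Paper 2065.

Briest P, Chawla S, Kleinberg R, Weinberg SM (2015) Pricing lotteries. *J. Econom. Theory* 156.

Brooks B, Du S (2024) On the structure of informationally robust optimal mechanisms. *Econometrica* 92.

Carroll G (2017) Robustness and separation in multidimensional screening. *Econometrica* 85.

Che YK, Zhong W (2022) Robustly optimal mechanisms for selling multiple goods. arXiv:2105.02828.

Chen Z, Hu Z, Wang R (2024) Screening with limited information: A dual perspective. *Oper. Res.* 72.

Condon A, Feigenbaum J, Lund C, Shor P (1997) Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* 26.

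Daskalakis C, Deckelbaum A, Tzamos C (2014) The complexity of optimal mechanism design. *Proc. SODA*.

Daskalakis C, Deckelbaum A, Tzamos C (2017) Strong duality for a multiple-good monopolist. *Econometrica* 85.

Deb R, Roesler AK (2024) Multi-dimensional screening: Buyer-optimal learning and informational robustness. *Rev. Econom. Stud.* 91.

Du S (2018) Robust mechanisms under common valuation. *Econometrica* 86.

Hart S, Nisan N (2025) The root of revenue continuity. arXiv:2507.15735.

Jeroslow RG (1975) On defining sets of vertices of the hypercube by linear inequalities. *Discrete Math.* 11.

Koçyiğit Ç, Rujeerapaiboon N, Kuhn D (2022) Robust multidimensional pricing: Separation without regret. *Math. Programming* 196.

Li Y, Lu P, Ye H (2019) Revenue maximization with imprecise distribution. arXiv:1903.00836.

Lin T, Shi Y, Xie H (2026) Computing near-optimal auctions with linear-size menus. arXiv:2612.30903.

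Long DZ, Sim M, Zhou M (2023) Robust satisficing. *Oper. Res.* 71.

Ma S, Lu L, Long DZ (2026) From optimization to satisficing: Robust screening under distributional ambiguity. arXiv:2605.17741.

Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Programming* 171.

Papadimitriou CH (1985) Games against nature. *J. Comput. System Sci.* 31.

Shamir A (1992) IP = PSPACE. *J. ACM* 39.

## Appendix. Technical Proofs

### A.1. Proof of Proposition 1

A coupling with $P_0$ specifies one conditional distribution on $V$ for each sample. The objective separates over samples, and each term has infimum $t_n$ over point masses. This proves the first claim.

Let $R(r)$ be the worst-case revenue of $M$ at radius $r\ge0$. It is finite, convex and nonincreasing, and $\rho(M,k)=\inf_{r'\ge0}\{R(r')+kr'\}$. Hence $\rho(M,k)-kr\le R(r)$, with equality when $-k$ is a subgradient of $R$ at $r>0$. ∎

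### A.2. Proof of Lemma 1

If type $v$ selects $o$, the bracket in (1) is nonpositive for every $o'$ in the menu. Thus $m(v)\ge t_n-k\|v-\hat v_n\|$ for all $v$ and $n$. Apply Proposition 1. ∎

### A.3. Proof of Lemma 2

Fix $o=(q,p)\in\mathcal O$. IC and IR give $U(v)\ge v\cdot q-p/(1-\varepsilon)$ for every $v$. For $o_v=(q(v),(1-\varepsilon)m(v))$, it follows that $u_v(o_v)-u_v(o)\ge\varepsilon m(v)-p/\lambda$. Equivalently,
$$p+\lambda[u_v(o_v)-u_v(o)]\ge(1-\varepsilon)m(v).\tag{A-1}$$
Define
$$\Phi(o',v)=p+\lambda[u_v(o')-u_v(o)]+(1-\varepsilon)k\|v-\hat v_n\|.$$
This function is continuous, affine in $o'$ and convex in $v$. Both $\mathcal O$ and $V$ are compact and convex. The minimax theorem and (A-1) give
$$\max_{o'\in\mathcal O}\min_{v\in V}\Phi=\min_{v\in V}\max_{o'\in\mathcal O}\Phi\ge(1-\varepsilon)t_n.$$
Any maximizer on the left is the required successor. ∎

### A.4. Proof of Theorem 1

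The dependence of (1) on $v$ separates across coordinates. The $j$th term is piecewise linear and is minimized at $0$, $\hat v_{nj}$ or $1$. After eliminating $s$, the first two lines of (LP) therefore say exactly that option $h\oplus n$ is an $(n,t_n,k)$-successor of option $h$. Lemma 1 proves the first claim.

For the converse, let $t_n$ be the mechanism's floors at fragility $k_0$, so that $\sum_n\alpha_nt_n\ge\tau$. Let $T_n:\mathcal O\to\mathcal O$ select the successors from Lemma 2, and let $o^n$ maximize $u_{\hat v_n}$ over $\mathcal O$. Allocations differ by at most one in each coordinate, so
$$u_v(o^n)-u_v(o)\ge-\|v-\hat v_n\|\qquad\forall o\in\mathcal O,\ v\in V.\tag{A-2}$$

For words $h$ of any length, define $w_1(h),\dots,w_D(h)\in\mathcal O$ by
$$w_i(\emptyset)=(0,0),\qquad w_1(hn)=o^n,\qquad w_{i+1}(hn)=T_nw_i(h)\quad(i<D).$$
By induction, $w_i(h)$ depends only on the last $i$ letters of $h$ whenever $h$ has at least $i$ letters. Put $o_h=(q_h,p_h)=\frac1D\sum_iw_i(h)\in\mathcal O$. Then $o_\emptyset=(0,0)$ and
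$$o_{h\oplus n}=o_{hn}=\frac1D\sum_{i=1}^DT_nw_i(h)+\frac1D\big(o^n-T_nw_D(h)\big).$$
Average the successor inequalities of the pairs $(w_i(h),T_nw_i(h))$, and apply (A-2) to the last term. For all $v\in V$,
$$p_h+\lambda[u_v(o_{h\oplus n})-u_v(o_h)]\ge(1-\varepsilon)t_n-\Big((1-\varepsilon)k_0+\frac\lambda D\Big)\|v-\hat v_n\|.$$
Since $\lambda=(1-\varepsilon)/\varepsilon$, this is the required solution. ∎

### A.5. Proof of Theorem 2

For part 1, minimize $k$ subject to (LP) and $\sum_n\alpha_nt_n\ge(1-\varepsilon)\tau$. Since $1/(\varepsilon D)\le\varepsilon$, Theorem 1 bounds the optimal value by $k^*(\tau)+\varepsilon$.

For part 3, maximize $\sum_n\alpha_nt_n-kr$. By Theorem 1, the value is at least $(1-\varepsilon)(\rho(M,k_0)-k_0r)-\varepsilon r$ for every $M$ and $k_0$. Proposition 1 gives the claim.

For the final assertion, fix $k$ and maximize $\sum_n\alpha_nt_n$. The stated $D$ gives $(1-\varepsilon)(k+1/(\varepsilon D))\le k$, and raising the fragility variable preserves feasibility.

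For part 2, we first recover the bound of Hart and Nisan (2025). Given $k>0$, apply (A-1) to a Bayesian optimal mechanism at $v=\hat v_n$, with discount $1/(k+1)$ and hence $\lambda=k$. Moving from $\hat v_n$ to $v$ changes the bracket by at most $\|v-\hat v_n\|$. By Lemma 1, the target $k\Pi_0/(k+1)$ is attained with fragility $k$. In particular, $\tau''=(1-\kappa/2)\Pi_0$ satisfies $k^*(\tau'')\le2/\kappa$.

The function $k^*$ is convex, because mixing mechanisms mixes their targets and fragilities. For $\tau'=\tau/(1-\varepsilon)\le\tau''$, this gives
$$k^*(\tau')\le k^*(\tau)+\frac{\tau'-\tau}{\tau''-\tau}\cdot\frac2\kappa\le k^*(\tau)+\frac{4\varepsilon}{\kappa^2}.$$
Apply part 1 to $\tau'$. All the programs used have size polynomial in the input length and $(N+1)^D$. ∎

### A.6. Proof of Proposition 2

**The distribution.** Put $\Theta_l=\theta(Z_l)$ for $l\le L$. Given the path, let $\Theta_{L+1}=\theta^j$ with probability $(1+\delta Z_{L,j})/b$. Every $\Theta_l$ has norm one, and $\mathbb E[\Theta_{L+1}\mid Z]=\Theta_L$. Since $\mathbb EZ_L=0$, the vector $\Theta_{L+1}$ is uniform on the $\theta^j$.

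Draw $y$ uniformly from $(0,Y]$, independently of these variables. Set $\tilde v=\Theta_l/y$ when $y\in(y_l,y_{l-1}]$ for $0\le l\le L+1$, and set $\tilde v=\Theta_{L+1}$ when $y\le1$. Let $P$ be the law of $\tilde v$. Then $\mathbb E\|\tilde v\|=\pi(1+1/k)$.

**Its distance.** We couple $\tilde v$ with a sample above it. When $y\le y_L$, use $\Theta_{L+1}$. This exhausts layer $L+1$ exactly.

For $l\le L$, the segment $(y_l,y_{l-1}]$ has probability $\pi g$, the mass of layer $l$. When $y\le y_l+g/4$, use a sample $\theta(a)/y_l$ with $a\ge Z_l$. This uses total mass $\pi g/4$, so no sample is overdrawn. On the rest of the segment,
$$y/y_l\ge1+4\delta\ge(1+\delta)/(1-\delta).$$
There $\tilde v$ lies below all four samples, and we match it with their remaining mass. Every move is downward, so $d(P,P_0)\le\mu_0-\mathbb E\|\tilde v\|=r_0$.

**Its revenue.** The function $U$ is convex and 1-Lipschitz, with subgradient $q(v)$ at $v$. For a nonnegative vector $w$ of norm one, $y\mapsto yU(w/y)$ is thus Lipschitz on $[1,Y]$, with derivative $-m(w/y)$ almost everywhere. Integrating over the segments and regrouping gives
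$$\frac{\mathbb E_P[m]}\pi=-Y\,U(\Theta_0/Y)+\sum_{l=0}^Ly_l\,\mathbb E\big[U(\Theta_l/y_l)-U(\Theta_{l+1}/y_l)\big]+\mathbb E\big[(U+m)(\Theta_{L+1})\big].$$
The first term is nonpositive by IR, and the last is at most one. The summand $l=L$ is nonpositive by Jensen's inequality. This proves (2).

For a martingale, Jensen's inequality applies to every summand. Hence $\mathbb E_P[m]\le\pi$ and $\rho^*(k)\le\pi+kr_0=\rho_B$. Logarithmic bundling attains this value. ∎

### A.7. Proof of Proposition 3

In this proof, $O(\cdot)$ hides factors polynomial in $b$ and $L$, with coefficients depending only on $k$. We take $\eta>0$ below the reciprocal of a sufficiently large such polynomial.

**Step 1: convex potentials.** Set $f_{L+1}=0$. For $l=L,\dots,1$, define
$$f_l(z)=\inf\big\{\mathbb E[c_l(Z)+f_{l+1}(Z)]:\ Z\text{ finitely supported},\ \mathbb EZ=z\big\}.$$
Mixing random vectors shows that $f_l$ is convex, and translating them shows that it is $L$-Lipschitz. Also $0\le f_l\le c_l+f_{l+1}$, so $f_l(0)\le bL$. Concatenating nearly optimal choices produces a martingale path. The hypothesis therefore gives $f_1(0)\ge\Delta$. Set $f_0\equiv\Delta$.

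For a nonnegative vector $w$ of norm one, let $z(w)_j=(w_j/\zeta-1)/\delta$ for $j\in[b]$. Define $F_l(v)=\|v\|f_l(z(v/\|v\|))$ on the nonnegative orthant, with $F_l(0)=0$. On that orthant, $\|v\|$ is linear and $\|z(v/\|v\|)\|=O(1)$. The supporting affine functions of $f_l$ thus give
$$F_l(v)=\max_{\xi\in\Xi_l}\xi\cdot v$$
for compact sets $\Xi_l$ whose elements have norm $O(1)$. We take $\Xi_0=\{\Delta\mathbf1\}$ and $\Xi_{L+1}=\{0\}$.

**Step 2: interpolation.** Put $\omega_0=\sigma\zeta\delta/(4L)$ and $\omega_l=\sigma/C$ for $l\in[L]$. Put $\omega_l'=\sigma\omega_l/C$ for $0\le l\le L$. All these numbers are below $g/4$. Every sample in a layer $l\le L$ satisfies
$$1/\|\hat v_n\|\ge y_l-\omega_l'/2.\tag{A-3}$$
Indeed, the left side equals $y_0$ in layer $0$. In the other layers it is at least $y_l-Yb\zeta$, and $Yb\zeta\le\sigma^2/(2C^2)$.

Call $(y_l,y_l+\omega_l]$ *window $l$*. Define
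$$\Psi(y,v)=\sum_{l=0}^L\frac{C\|v\|}{\omega_l}\mathbb 1\{y>y_l-\omega_l'\}+\sum_{l=0}^L\frac{F_{l+1}(v)-F_l(v)+\sigma\|v\|}{\omega_l}\mathbb 1\{y\in\text{window }l\},$$
and let $H(y,v)=-\int_1^y\Psi(y',v)\,dy'$. The function $\Psi$ is left-continuous in $y$. It is positively homogeneous and $O(1)$-Lipschitz in $v$.

The integrals of the $F$ terms telescope. Thus $H(y,\cdot)$ is a convex combination of two consecutive $F_l$, minus a multiple of $\|v\|$. It follows that $H(y,v)=\max_{\xi\in\Xi(y)}\xi\cdot v$ for compact sets $\Xi(y)$ that vary continuously and have elements of norm $O(1)$.

For $y\le1+g/2$ we have $\Xi(y)=\{0\}$. For $Y-g/2\le y\le Y$ we have $\Xi(y)=\{-h(y)\mathbf1\}$, where
$$h(y)=\sum_{l=0}^L\frac C{\omega_l}(y-y_l)+2(L+1)\sigma-\Delta.$$
Let $\beta_l=\sum_{i=l}^LC/\omega_i$, with $\beta_{L+1}=0$, and let $l(n)$ be the layer of sample $n$. Since $Y-y_i=(i+1)g$ and $2(L+1)\sigma\le\Delta/2$,
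$$\sum_n\alpha_n\beta_{l(n)}=\pi\sum_{i=0}^L\frac C{\omega_i}(Y-y_i)\ge\pi\big(h(Y)+\Delta/2\big).\tag{A-4}$$

**Step 3: the menu.** The decreasing function $k\ln(Y/y)-\eta h(y)$ is positive at $Y-g/2$ and negative at $Y$. Its root $y_*$ satisfies $1/y_*=\pi e^{\eta h(y_*)/k}$. Hence $Y-y_*=O(\eta)$ and
$$k(1/y_*-\pi)=\pi\eta h(Y)+O(\eta^2).\tag{A-5}$$
Offer the options
$$\Big(k\ln(Y/y)\,\mathbf1+\eta\xi,\ \ k(1/y-1/y_*)\Big),\qquad y\in[1,y_*],\ \xi\in\Xi(y).$$

These allocations are feasible. For $y\le1+g/2$ there is no perturbation. On $[1+g/2,\,Y-g/2]$, the number $k\ln(Y/y)$ is at least $kg/(2Y)$ away from both $0$ and $1$, which absorbs $\eta\xi$. On $[Y-g/2,\,y_*]$, the allocation is a multiple of $\mathbf1$ that decreases to zero. The menu is compact and contains the null option at $y_*$.

Type $v$ maximizes $k\ln(Y/y)\|v\|+\eta H(y,v)-k/y$. If he selects $y>1$, the left derivative at $y$ is nonnegative, so
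$$k(1/y-\|v\|)\ge\eta\,\Psi(y,yv).\tag{A-6}$$

**Step 4: the floors.** Fix a sample $n$ in layer $l$ and a type $v$ who selects $y$. Put $x=1/y-\|v\|$ and $e=\|(v-\hat v_n)^+\|$. Then
$$m(v)+k\|v-\hat v_n\|=k(\|\hat v_n\|-1/y_*)+k(x+2e).$$
We claim that
$$k(x+2e)\ge\eta\beta_l-O(\eta^2).\tag{A-7}$$

We may assume $k(x+2e)<\eta\beta_l$. Then $1/y-\|\hat v_n\|\le x+e<\eta\beta_l/k$. If $l=L+1$, this gives $y>1$. If $l\le L$, it gives $y>y_l-\omega_l'>1$ by (A-3). So (A-6) applies and yields $x\ge-O(\eta)$. Hence $|x|$ and $e$ are both $O(\eta)$.

Let $w$ be $\min\{v,\hat v_n\}$ scaled to norm one. Before scaling, its norm is $1/y-x-e$. Therefore
$$\|yv-w\|=O(\eta),\qquad w\le(y+O(\eta))\,\hat v_n.$$
By (A-6) and the Lipschitz bound on $\Psi$, it suffices to show $\Psi(y,w)\ge\beta_l$.

The first sum in $\Psi(y,w)$ is at least $\beta_l$, so we are done unless $y$ lies in some window $i$. In that case $i\le l$, and the first sum equals $\beta_i$. Write $z=z(w)$.

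- *Case $i<l$.* Every sample has total value at most $b\zeta$ for items $1,\dots,b$. For $i\ge1$, therefore,
$$c_i(z)\le\sum_{j\in[b]}(z_j+1)^+\le\sum_{j\in[b]}\frac{w_j}{\zeta\delta}\le C.$$
So $f_{i+1}(z)-f_i(z)\ge-C$. This also holds for $i=0$, because $f_1\ge0$ and $\Delta\le C$. Thus $\Psi(y,w)\ge\beta_i-C/\omega_i=\beta_{i+1}\ge\beta_l$.

- *Case $i=l\ge1$.* The sample is $\theta(a)/y_l$ for some $a\in A_l$, and $w\le(1+\frac32\omega_l)\theta(a)$. Hence $\delta(z_j-a_j)\le2\omega_l$ for each $j$, and $c_l(z)\le C\omega_l=\sigma$. The second sum in $\Psi$ is therefore nonnegative.

- *Case $i=l=0$.* Here $w\le(1+\frac32\omega_0)\theta(0)$. Both $w$ and $\theta(0)$ have norm one, so $\|w-\theta(0)\|\le3\omega_0$ and $\|z\|\le\sigma/L$. Thus $f_1(z)\ge\Delta-\sigma$, and the second sum is again nonnegative.

This proves (A-7).

**Step 5: the gain.** Proposition 1, together with (A-4), (A-5) and (A-7), gives
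$$\rho(M,k)\ge k(\mu_0-1/y_*)+\eta\sum_n\alpha_n\beta_{l(n)}-O(\eta^2)\ge\rho_B+\frac{\pi\Delta}2\,\eta-O(\eta^2).$$
An inverse-polynomial choice of $\eta$ makes the gain at least $\pi\Delta\eta/4$. This exceeds $(2bL)^{-K}$ for a suitable $K$. ∎

### A.8. Proof of Lemma 3

**Construction.** Let the variables be $x_1,\dots,x_I$. Variable $i$ owns a block of coordinates, split into groups $E_{i,0}$ and $E_{i,1}$. We define *patterns* on this block for each value $s\in\{0,1\}$.

- For a random variable, each group has one coordinate. The pattern for $s$ is $-1$ on $E_{i,s}$ and $+1$ on the other group.
- For a chosen variable, each group has two coordinates. The two patterns for $s$ are $(0,0)$ on $E_{i,s}$ and either $(1,-1)$ or $(-1,1)$ on the other group.

Every pattern for $s$ sums to zero and is nonpositive on $E_{i,s}$. It has exactly one entry $+1$, called its *mark*, which lies in $E_{i,1-s}$.

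Test $i\le I$ lists the vectors that equal $1$ on earlier blocks, a pattern on block $i$, and $0$ on later blocks. Each clause then receives one test. For every literal "$x_i=s$" in the clause, this test lists the vector that is $0$ on $E_{i,s}$ and $1$ elsewhere. Lists are padded to length four by repetition.

**Value $1$.** At step $i\le I$, write a pattern into block $i$. For a random variable, draw it uniformly from its two patterns. For a chosen variable, draw it uniformly from the two patterns for the value that a winning strategy selects. Every increment has conditional mean zero. Keep the path constant after step $I$. Each clause has a true literal, so all violations vanish and the path is admissible.

**Value at most $1/2$.** Take a martingale path with natural filtration $(\mathcal F_l)$. Put $e_l=\mathbb E\,c_l(Z_l)$, $e_0=0$ and $e=\sum_le_l$. Choose $a_l\in A_l$ attaining $c_l(Z_l)$ as a function of $Z_l$. For $i\le I$, let $\chi_i$ be the pattern of $a_i$, let $x_i$ be its value, and let $j(i)$ be its mark. Write $Z_l^i$ for block $i$ of $Z_l$.

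If the coordinate sum of a random vector has mean zero, its expected norm is twice that of its positive part. Hence
$$\mathbb E\|Z_i^i-\chi_i\|\le2e_i,\qquad\mathbb E\|Z_{i-1}^i\|\le2e_{i-1}.$$
For a random variable $x_i$, the martingale property now gives
$$4\,\mathbb E\big|\Pr(x_i=1\mid\mathcal F_{i-1})-\tfrac12\big|=\mathbb E\big\|\mathbb E[\chi_i\mid\mathcal F_{i-1}]\big\|\le2(e_{i-1}+e_i).$$
Follow the value of the remaining formula as the variables are fixed. A chosen variable cannot raise it. A random variable raises its expectation by at most the expected bias, which is at most $(e_{i-1}+e_i)/2$. So $x$ satisfies the formula with probability at most $1/2+e$.

Next, fix a clause test $l$. Since $j(i)$ is $\mathcal F_i$-measurable,
$$\mathbb E[1-Z_{l,j(i)}]=\mathbb E[1-Z_{i,j(i)}]\le2e_i.$$
Also $\sum_i(Z_{l,j(i)}-1)^+\le c_l(Z_l)$, because $a_l\le\mathbf1$. Together these give $\mathbb E\sum_i(1-Z_{l,j(i)})^+\le2e+e_l$.

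If the clause is false, then $a_l$ vanishes at some mark $j(i)$, and so $1\le(1-Z_{l,j(i)})^++c_l(Z_l)$. The clause is therefore false with probability at most $2e+2e_l$. Summing over the $L-I$ clauses gives $1/2-e\le2Le$. Hence $e\ge1/(6L)=\Delta$. ∎

### A.9. Proof of Theorem 3

**Hardness.** Build $P_0$ from a stochastic formula using Lemma 3, and let $\kappa=\gamma/(10k)$. Round its coordinates and weights, repeating samples as needed. In polynomial time this gives an equally weighted rational distribution $P_0'$ with $d(P_0,P_0')\le\kappa$. Choose rationals
$$r\in[r_0+\kappa,\ r_0+2\kappa],\qquad\tau\in[\pi+kr+0.1\gamma,\ \pi+kr+0.2\gamma].$$
The optimal values below refer to $P_0'$.

Suppose the formula has value $1$. Proposition 2 gives a distribution within distance $r$ of $P_0'$ on which every mechanism earns at most $\pi$. Hence $\Pi^*(r)\le\pi$, $\rho^*(k)<\tau$ and $k^*(\tau)\ge k$.

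Suppose it has value at most $1/2$. Proposition 3 and the triangle inequality give a mechanism with
$$\rho(M,k)\ge\pi+kr_0+\gamma-k\kappa\ge\pi+kr+0.7\gamma\ge\tau+\gamma/2.$$
Hence $\Pi^*(r)\ge\pi+0.7\gamma$. Scaling this mechanism's allocations and payments by $\tau/(\tau+\gamma/2)$ shows that $k^*(\tau)\le k\tau/(\tau+\gamma/2)$. Since $\tau$ is bounded by a constant, all three gaps are inverse polynomial.

**Membership.** Let $\varepsilon'=\varepsilon/(20J)$, and use $\lambda=(1-\varepsilon')/\varepsilon'$ in (1). Consider the following game, in which all numbers lie on a grid of mesh $\varepsilon'^2/(2J+2)$.

The seller first announces $t\in[-1,J]^N$ with $\sum_n\alpha_nt_n\ge\tau+\varepsilon/2$. Play starts at the null option and lasts $\lceil4\lambda J/\varepsilon\rceil$ rounds. In each round an opponent names a sample $n$. The seller must answer with an $(n,t_n,k)$-successor of the current option in $[0,1]^J\times[0,J]$, and she loses if she cannot.

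There are polynomially many rounds. Moves have polynomial length and can be checked in polynomial time. Depth-first search therefore finds the winner in polynomial space.

If $\rho^*(k)\ge\tau+\varepsilon$, take a mechanism with $\rho(M,k)\ge\tau+0.9\varepsilon$. Its floors $t_n$ lie in $[0,J]$. The seller tracks the exact successors from Lemma 2, with discount $\varepsilon'$, and announces their roundings. Rounding changes (1) by at most $\varepsilon'$. She thus wins with the numbers $(1-\varepsilon')t_n-\varepsilon'$ rounded down, each of which is at least $t_n-0.15\varepsilon$.

Conversely, suppose she has a winning strategy. Collect the null option and all options in her strategy tree, adding $s\varepsilon/(4\lambda)$ to the price of each option played in round $s$. Every nonterminal option now has an $(n,t_n-\varepsilon/4,k)$-successor. Every terminal option costs at least $J$ and is its own successor. By Lemma 1, $\rho^*(k)\ge\tau+\varepsilon/4>\tau$. ∎

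### A.10. Proof of Theorem 4

Use random variables $x_1,\dots,x_\nu$, followed by chosen variables $s_1,\dots,s_\nu$. Take $O(\nu)$ clauses expressing
$$s_1=x_1,\qquad s_i\equiv s_{i-1}+x_i\pmod 2\quad(2\le i\le\nu),\qquad s_\nu=0.$$
The clauses can be satisfied exactly when $x$ has even parity, so the value is $1/2$. Lemma 3 and Proposition 3 give $\rho^*(k)\ge\rho_B+2\nu^{-K'}$ for a suitable $K'$. There are $O(\nu)$ items and samples.

Let $M$ use $S$ options. For $x\in\{0,1\}^\nu$, let $z(x)$ carry the patterns of $x$ on the first $\nu$ blocks and zeros elsewhere. This map is affine in $x$.

Group the odd strings by the option assigned to the type $\theta(z(x))/y_{\nu-1}$. Pair strings within each group, leaving at most $S$ strings, and pair those arbitrarily. In each pair, choose a position where the two strings differ and flip it in both. This produces two even strings with the same vector sum. Let $x\mapsto x'$ be the resulting map, with $x'=x$ for even strings.

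For a pair within one group, the common option gives an affine minorant of $G_{\nu-1}(z(\cdot))$ that is tight at both original strings. The sum of the two values therefore cannot fall. For each leftover string, the value changes by at most $4\zeta\delta\le1$. For uniform $x$, it follows that
$$\mathbb E\,z(x')=0,\qquad\mathbb E\big[G_{\nu-1}(z(x))-G_{\nu-1}(z(x'))\big]\le S2^{-\nu}.$$

Now define a path. For the first $\nu-1$ steps, write the patterns of a uniform $x$. Set $Z_\nu=z(x')$. Then continue as in the value-$1$ case of Lemma 3, which is possible because $x'$ is even. This path is admissible.

Every step except step $\nu$ has conditional mean zero, and $\mathbb E[z(x)\mid Z_{\nu-1}]=Z_{\nu-1}$. By Jensen's inequality and the last display, the sum in (2) is at most $S2^{-\nu}$. Hence $\rho(M,k)\le\rho_B+S2^{-\nu}$. If $\rho(M,k)\ge\rho^*(k)-\nu^{-K'}$, then $S\ge\nu^{-K'}2^\nu$. ∎
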